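# A Cube-Root Law for Approximate Coordinate Decoding of Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Ansari, Dutta, and Das show that a prompt-dependent $s$-coordinate decoder can represent a poset without error precisely when its order dimension is at most $s$. They leave approximate decoding untreated. We determine how far this boundary moves in the worst case when errors are allowed. By Hiraguchi's inequality, $\lfloor n/2\rfloor$ coordinates decode every $n$-element poset exactly. We prove that with $\lfloor n/2\rfloor-k$ coordinates, the optimal worst-case number of wrong answers is $\Theta(k^3/n)$ whenever $k\ge Cn^{2/3}(\log n)^{1/3}$. Thus $\bigl(\tfrac12-\Theta(\varepsilon^{1/3})\bigr)n$ coordinates are necessary and sufficient for error rate $\varepsilon$, from a small constant down to $\varepsilon=(\log n)/n$. The upper bound applies to every poset and never rejects a true comparison. The lower bound uses posets of height two and permits arbitrary coordinates and errors of both kinds.

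## 1 Introduction

Ansari, Dutta, and Das (2026) study in-context learning of a partial order from labeled comparisons. Their decoder reads the prompt, gives each element $s$ real coordinates, and affirms $x\preceq y$ when $x$ is at most $y$ in every coordinate. Exact decoding is possible if and only if every target has dimension at most $s$, and width at most $s$ is sufficient.

Below this boundary, their result guarantees only one wrong answer among $n^2$ queries. The restriction matters: the usual example of dimension $n/2$ can be decoded with two coordinates at error rate $1/(2n)$. We ask how many coordinates a small error rate can save when the decoder must handle every target.

**Contributions.** (1) For every $n$-element poset, we construct $\lfloor n/2\rfloor-k$ order-preserving coordinates with $O(k^3/n+k^{3/2})$ errors. (2) For $k\ge Cn^{2/3}(\log n)^{1/3}$, we give a poset on which any $\lfloor n/2\rfloor-k$ coordinates make $\Omega(k^3/n)$ errors. (3) We deduce that the width condition cannot be relaxed by any constant factor if the error rate is to vanish. (4) We show that the optimal worst-case error rate tends to $1/8$ whenever $s\to\infty$ and $s=o(n)$.

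**Overview.** A heuristic explains the exponent. View the false comparisons as the edges of a bipartite graph. One coordinate can handle a whole row and a whole column, so dropping $k$ coordinates leaves a $k\times k$ block. Each row of this block can take second place in about $n/k$ coordinates, where it is handled on the columns that it shares with the row in first place. At edge density $p$, about $k^2p(1-p)^{n/k}$ errors remain, and the maximum over $p$ has order $k^3/n$. After fixing the model in Section 3, we achieve this bound for every poset in Section 4 and prove it optimal in Section 5. Section 6 derives the consequences.

## 2 Related Work and Positioning

**Exact dimension bounds.** Dimension is at most the width (Dilworth, 1950), and at most $\lfloor n/2\rfloor$ for $n\ge4$ (Hiraguchi, 1951). Our reduction to a bipartite problem follows the classical approach of comparing a maximum antichain with its complement (Trotter, 1975). Biró et al. (2016) show that dimension close to $n/2$ forces a large standard example. These results concern exact representation.

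**Random bipartite posets.** The closest earlier work is that of Erdős, Kierstead, and Trotter (1991) and Biró et al. (2020). Our hard instance comes from their random model. For $N+N$ elements and incomparability probability $p$, the latter paper proves dimension $N-O(pN)$ when $(32\log N/N)^{1/3}\le p\le1/2$. This excludes zero error in essentially our range. We borrow from these papers the use of matchings of incomparable pairs, and of the first and subsequent positions in each order. Their lower bounds concern linear extensions of the target. An approximate decoder may instead violate a true comparison and exploit that single error in many coordinates.

**Counting and embeddings.** An acyclic orientation is determined by its in-degrees, a fact that underlies a bound of Manber and Tompa (1984). Witkowski (2026) uses it to count the edge sets reversed by a linear order and to obtain dimension lower bounds. Our Lemma 7 adapts this idea. The coordinatewise rule also appears in order embeddings (Vendrov et al., 2016), and Gokhale et al. (2026) use sign-rank counting for other embeddings of hierarchies. Such global counts yield lower bounds only up to a small constant fraction of $n$.

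## 3 Formal Model

Let $P=(U,\preceq)$ with $|U|=n\ge4$. A pair $(x,y)\in U^2$ is *positive* if $x\preceq y$ and *negative* otherwise. Logarithms are natural.

**Definition 1 (Decoding error).** A coordinate $\phi_i:U\to\mathbb R$ *rejects* $(x,y)$ if $\phi_i(x)>\phi_i(y)$. A tuple $\phi=(\phi_1,\dots,\phi_s)$ rejects a pair if some coordinate does. Its *errors* are the rejected positive pairs and the unrejected negative pairs. Let $\operatorname{err}(P,s)$ be the least number of errors of an $s$-tuple, and put
$$E(n,s)=\max_{|P|=n}\operatorname{err}(P,s).$$
The *error rate* is the number of errors divided by $n^2$.

Constant coordinates reject nothing, so $E(n,s)$ is nonincreasing in $s$. An order-preserving coordinate rejects no positive pair.

**Observation 2 (Decoder interpretation).** *Consider a task family that assigns one target to each of its prompts and includes every poset on $U$ as a target. The least worst-case number of errors of a prompt-dependent $s$-coordinate decoder on this family is $E(n,s)$.*

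*Proof.* The decoder returns one $s$-tuple per prompt, and it may return an optimal tuple for that prompt's target. ∎

**Example.** The standard example has elements $a_1,\dots,a_N,b_1,\dots,b_N$, with $a_i\prec b_j$ for $i\ne j$. Its dimension is $N$. Take two coordinates that put every $a_i$ below every $b_j$ and list each level in opposite orders. Their only errors are the $N$ pairs $(a_i,b_i)$. Large dimension alone therefore does not force a constant error rate.

## 4 Saving Coordinates on Every Poset

All coordinates in this section are order-preserving. We say that a negative pair *survives* if none of them rejects it. The building blocks are
$$u_x(z)=\mathbf 1[x\preceq z],\qquad d_y(z)=\mathbf 1[z\not\preceq y].$$
These maps are order-preserving, as are their positive multiples, sums, and maxima.

**Lemma 3 (Elementary coordinates).**

1. *For a chain $K$, one coordinate rejects all negative pairs with first entry in $K$. Another rejects all those with second entry in $K$.*
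2. *Let $A$ be a maximal antichain, and let $A^-$ and $A^+$ consist of the elements strictly below and strictly above some element of $A$. Two coordinates reject all negative pairs in $(A\cup A^+)\times(A\cup A^-)$. In particular, two coordinates reject all negative pairs within any given antichain.*
3. *Let $(x,y)$ and $(x',y)$ be negative, possibly with $x=x'$. The coordinate*
$$\psi_{x,x',y}=\max\{3u_x,\,2u_{x'},\,d_y\}$$
*rejects all negative pairs with first entry $x$ or second entry $y$. It also rejects $(x',z)$ whenever both $(x',z)$ and $(x,z)$ are negative.*

*Proof.* For item 1, use $\sum_{x\in K}u_x$ and $\sum_{y\in K}d_y$. If $x\in K$ and $x\not\preceq z$, every element of $K$ that is at most $z$ is strictly below $x$. Hence the first sum is larger at $x$ than at $z$. The second case is dual.

For item 2, take the rank functions of two linear extensions that list $A^-$, then $A$, then $A^+$, and order $A$ oppositely.

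For item 3, we have $\psi(x)=3>\psi(z)$ when $x\not\preceq z$, and $\psi(z)>0=\psi(y)$ when $z\not\preceq y$. If neither $x\preceq z$ nor $x'\preceq z$, then $\psi(x')\ge2>\psi(z)$. ∎

Fix disjoint sets $X,Y\subseteq U$, whose elements we call *rows* and *columns*. Let $H$ be the bipartite graph of negative pairs in $X\times Y$. To *settle* an edge $xy$ is to spend the coordinate $\psi_{x,x,y}$ and delete $x$ and $y$. This rejects every edge at either vertex.

A *$t$-spider* consists of distinct rows $x_0,\dots,x_t$ and distinct columns $y_0,\dots,y_t$, with edges $x_0y_j$ for $0\le j\le t$ and $x_jy_j$ for $1\le j\le t$. Its *center* is $x_0$ and its *tip* is $y_0$. It *misses* a column $y\in Y$ if, in $H$, the column $y$ is adjacent to $x_0$ but to none of $x_1,\dots,x_t$.

By Lemma 3, the $t$ coordinates
$$\psi_{x_j,x_0,y_j}\qquad(1\le j\le t)\tag{1}$$
reject all edges at $x_1,\dots,x_t,y_1,\dots,y_t$, and all edges from $x_0$ to columns that are not missed. This uses one coordinate fewer than settling the $t+1$ edges $x_jy_j$.

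**Lemma 4 (A spider with few misses).** *Let $t\ge1$, and let $G\subseteq H$ be a nonempty subgraph of minimum degree at least $2t$. Fix weights $\omega:Y\to[0,\infty)$ and loads $\ell:Y\to\mathbb R$. Then $G$ contains a $t$-spider whose tip has the least load among its columns and whose missed columns have total weight at most $2\omega(Y)/t$.*

*Proof.* Choose a row $x_0$ with probability proportional to its degree in $G$. Choose a uniformly random sequence $v_0,\dots,v_t$ of distinct $G$-neighbors of $x_0$. Each $x_0v_j$ is then a uniformly random edge of $G$. Rename these columns $y_0,\dots,y_t$ so that $y_0$ has least load. For $1\le j\le t$, independently choose a uniform $G$-neighbor $x_j$ of $y_j$. For now, rows may repeat.

Fix $y\in Y$, and let $Z$ be its neighborhood in $H$. For a column $v$ of $G$, let $q(v)$ be the fraction of its $G$-neighbors that lie in $Z$. By the AM–GM inequality,
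$$
\Pr[y\text{ is missed}]
=\mathbb E\Bigl[\mathbf 1[x_0\in Z]\prod_{j=1}^t(1-q(y_j))\Bigr]
\le\frac1t\sum_{j=0}^t\mathbb E\bigl[\mathbf 1[x_0\in Z]\,(1-q(v_j))^t\bigr].
$$
Given $v_j$, the row $x_0$ is a uniform $G$-neighbor of $v_j$. Each expectation in the sum therefore equals $\mathbb E[q(v_j)(1-q(v_j))^t]$, which is at most $1/(t+1)$. So the expected missed weight is at most $\omega(Y)/t$.

With probability at least $1-t/(2t)=1/2$, none of $x_1,\dots,x_t$ equals $x_0$. Some such outcome has missed weight at most $2\omega(Y)/t$. In that outcome, keep the first occurrence of each row, and replace each later occurrence $x_j$ by an unused $G$-neighbor of $y_j$. This is possible because degrees are at least $t+1$. No row disappears, so no new column is missed. ∎

**Lemma 5 (Bipartite saving).** *Let $k,t,N$ be positive integers with $3k(t+1)\le N$, and suppose $|X|,|Y|\le N$. There are $N-k$ order-preserving coordinates under which at most $72k^2/t+4kt$ edges of $H$ survive.*

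*Proof.* Add isolated dummy vertices to $H$ until both sides have size $N$. Settling an edge reduces both $N$ and the coordinate budget by one, and an edgeless graph needs no coordinates. We may therefore assume $N=3k(t+1)$.

Choose vertex-disjoint $t$-spiders one at a time, for as long as the unused vertices span a nonempty subgraph of minimum degree at least $2t$. At each step, apply Lemma 4 with the following data on all $N$ columns:

- The load of a column is the number of earlier spiders that miss it.
- The weight is $t+1$ for an earlier tip and $1$ for every other column.

There are at most $3k$ spiders, so the total weight is at most $N+3kt\le2N$. Each spider therefore misses at most $4N/t$ columns. It also misses at most $4N/(t(t+1))=12k/t$ earlier tips.

Suppose the process stops with $g$ spiders, leaving $r=N-g(t+1)$ unused vertices on each side.

*Case 1: $r>k$.* Settle the $t+1$ edges $x_jy_j$ of every spider. Continue settling edges until none remains or each side has $k$ vertices. This spends at most $N-k$ coordinates. Any survivors lie in a graph on $2k$ vertices with no nonempty subgraph of minimum degree at least $2t$. Such a graph has fewer than $4kt$ edges.

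*Case 2: $r\le k$.* Here $g\ge(N-k)/(t+1)\ge2k$. Use the coordinates (1) for every spider, together with $u_x$ or $d_y$ for every unused nondummy vertex. The number of coordinates is at most
$$gt+2r=N-g+r\le N-k.$$
Every survivor joins the center of some spider $i$ to the tip of some spider $j$, and spider $i$ misses that tip. There are at most $3k$ such pairs with $i=j$, and at most $3k\cdot12k/t$ with $j<i$.

For fixed $j$, the number with $i<j$ is the load of tip $j$ when it was chosen. This is at most the average final load of the $t+1$ columns of spider $j$. The spiders are disjoint, and the final loads sum to at most $3k\cdot4N/t$. The pairs with $i<j$ therefore number at most
$$\frac{3k\cdot4N}{t(t+1)}=\frac{36k^2}{t}.$$
In total, at most $72k^2/t+3k$ edges survive. ∎

We next pass to arbitrary posets using Dilworth's theorem, which partitions a poset of width $w$ into $w$ chains.

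**Theorem 6 (Approximate Hiraguchi inequality).** *For every $n$-element poset and every integer $1\le k<\lfloor n/2\rfloor$, there are $s=\lfloor n/2\rfloor-k$ order-preserving coordinates with*
$$O\bigl(k^3/n+k^{3/2}\bigr)$$
*errors. The implied constant is absolute.*

*Proof.* If $k>n/400$, constant coordinates make at most $n^2=O(k^3/n)$ errors. Assume $k\le n/400$. Then $2k\le s$ and $n\le2s+2k+1$.

Let $A$ be a maximum antichain, of size $w$. If $w\le s$, Dilworth's theorem and Lemma 3(1) give zero error. Assume $w\ge s+1$, so that
$$|A^-|+|A^+|\le s+2k.$$
Reversing the order and negating the coordinates preserves the number of errors. We may thus assume that $a:=|A^+|\le|A^-|$. In particular, $a\le(s+2k)/2<w$.

Spend two coordinates on $A$ as in Lemma 3(2). Every survivor now has first entry in $A^-$ or second entry in $A^+$. Let $X$ be a maximum antichain of $A^-$. Partitioning $A^-$ into $|X|$ chains and $A^+$ into singletons, we can reject all survivors with $|X|+a$ further coordinates. We may therefore assume $|X|+a\ge s-1$. With $R=A^-\setminus X$, this gives
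$$|R|\le2k+1,\qquad w\le s+2k+2.$$

Partition $A\cup A^+$ into $w$ chains. Each contains exactly one element of $A$. Select exactly $a$ of these chains, including all that meet $A^+$. Let $Y$ consist of the $w-a$ elements of $A$ outside the selected chains. Now spend:

- one coordinate per selected chain, rejecting the negative pairs with second entry in it;
- the coordinates $u_z$ and $d_z$ for each $z\in R$;
- two coordinates rejecting the negative pairs within $X$.

A survivor cannot have second entry in $A^+$, so its first entry lies in $A^-\setminus R=X$. Its second entry avoids $R$, $X$, and the selected chains, so it lies in $Y$.

We have spent at most $a+4k+6$ coordinates. Put
$$N=s+2k+2-a,\qquad\kappa=6k+8\le14k.$$
Then $|X|,|Y|\le N$, at least $N-\kappa$ coordinates remain, and $N\ge(s+2k)/2\ge n/4$. Set
$$t=\min\bigl\{\lfloor N/(6\kappa)\rfloor,\ \lceil\sqrt k\,\rceil\bigr\}.$$
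Since $N/(6\kappa)\ge n/(336k)>1$, we have $t\ge1$, $3\kappa(t+1)\le N$, and $1/t=O(k/n+k^{-1/2})$. Lemma 5, applied with $\kappa$ in place of $k$, leaves at most
$$72\kappa^2/t+4\kappa t=O(k^3/n+k^{3/2})$$
survivors. ∎

## 5 A Matching Lower Bound

Coordinates are now arbitrary. Let $X$ and $Y$ be disjoint $N$-element sets, let $1\le k<N$, and put $s=N-k$. For $H\subseteq X\times Y$, let $P_H$ be the poset whose strict comparisons are the pairs of $(X\times Y)\setminus H$.

We will find a small block of $X\times Y$ on which any accurate decoder yields a short description of $H$. A random $H$ has no such description.

Let $Q\subseteq X\times Y$ and $S\subseteq[s]\times(X\cup Y)$. Call $W\subseteq Q$ *$S$-supported* if some $s$-tuple $\phi$ satisfies both of the following:

- $W$ is the set of pairs of $Q$ rejected by $\phi$.
- Whenever $\phi_i$ rejects $(x,y)\in Q$, both $(i,x)$ and $(i,y)$ lie in $S$.

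The next lemma applies the degree-sequence principle (Witkowski, 2026, Lemma 3.1) to the pairs that each coordinate is the first to reject.

**Lemma 7 (Counting supported sets).** *For fixed $Q$, $S$, and an integer $m\ge0$, the number of $S$-supported sets of size at most $m$ is at most*
$$\binom{|S|+2m}{|S|}\le2^{|S|+2m}.$$

*Proof.* Let $\phi$ witness that $W$ is $S$-supported. Let $W_i$ consist of the pairs of $Q$ rejected by $\phi_i$ and by no earlier coordinate. Record the degree of each vertex $v$ in each graph $W_i$. The resulting array of nonnegative integers vanishes outside $S$ and has sum $2|W|\le2m$. The binomial coefficient counts all such arrays, so it suffices to show that the array determines $W$.

Suppose that $\phi'$ gives the same array and that $W_j=W'_j$ for all $j<i$. Equality of degrees implies
$$\sum_{(x,y)\in W_i}\bigl(\phi_i(x)-\phi_i(y)\bigr)=\sum_{(x,y)\in W'_i}\bigl(\phi_i(x)-\phi_i(y)\bigr).$$
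The terms from $W_i\setminus W'_i$ are positive. A pair in $W'_i\setminus W_i$ lies in none of $W_1,\dots,W_i$, so its term is nonpositive. Hence $W_i\subseteq W'_i$. The two sets have the same size and are therefore equal. Induction on $i$ completes the proof. ∎

Put $L=\lceil2N/k\rceil\le3N/k$. A *frame* consists of four sequences:

- distinct rows $x_1,\dots,x_s$ and distinct columns $y_1,\dots,y_s$, leaving $k$-element sets $A\subseteq X$ and $B\subseteq Y$ unused;
- rows $a_1,\dots,a_s\in A$ and columns $b_1,\dots,b_s\in B$, with no element occurring more than $L$ times.

Let $A'\subseteq A$ and $B'\subseteq B$ consist of the elements that occur fewer than $L$ times. Each has size at least $k-s/L\ge k/2$. The *block* of the frame is $Q=A'\times B'$. There are at most $N^{4N}$ frames.

**Lemma 8 (Every tuple has a frame).** *For every $s$-tuple $\phi$, there is a frame such that, whenever $\phi_i$ rejects $(x,y)\in Q$, it also rejects*
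$$(x_i,y),\quad(a_i,y),\quad(x,y_i),\quad(x,b_i).$$

*Proof.* For $i=1,\dots,s$, let $x_i$ maximize $\phi_i$ among the rows not yet chosen. This determines $A$. Then, for $i=1,\dots,s$, let $a_i$ maximize $\phi_i$ among the elements of $A$ chosen fewer than $L$ times so far. Such elements exist because $s/L<k$.

Every $x\in A'$ is available at every step of both passes. Hence $\phi_i(x_i)\ge\phi_i(x)$ and $\phi_i(a_i)\ge\phi_i(x)$. Choose $y_i$ and $b_i$ in the same way, minimizing $\phi_i$ instead. ∎

We say that such a frame *fits* $\phi$.

**Theorem 9 (Cubic lower bound).** *Put $\gamma=2^{-80}$, $p=\gamma k/N$, and $M=pk^2=\gamma k^3/N$. Suppose that $M\ge1800N\log N$. Include each pair of $X\times Y$ in $H$ independently with probability $p$. With probability at least $1-4N^{-N}$, every tuple of $N-k$ coordinates makes more than $M/60$ errors on $P_H$ within $X\times Y$.*

*Proof.* Let $F_\phi$ be the set of pairs of $X\times Y$ rejected by $\phi$. Call $\phi$ *accurate* if $|F_\phi\mathbin\triangle H|\le M/60$. Fix a frame, independently of $H$. We will show that
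$$\Pr[\text{the frame fits some accurate }\phi]\le4e^{-M/360}.\tag{2}$$
Since $e^{-M/360}\le N^{-5N}$, a union bound over frames then proves the theorem.

Write $H_0=H\setminus(A\times B)$. This set is independent of $H\cap Q$. Note also that $Lp\le3\gamma$.

*Step 1: A typical event.* Call $(a,b)\in A\times B$ *exposed* if, for some $i$,
$$\bigl(a_i=a\text{ and }(x_i,b)\in H\bigr)\quad\text{or}\quad\bigl(b_i=b\text{ and }(a,y_i)\in H\bigr).$$
Whether a pair is exposed depends on at most $2L$ entries of $H_0$. Different pairs use disjoint entries, since $(x_i,b)$ is used only by $(a_i,b)$, and $(a,y_i)$ only by $(a,b_i)$. The number of exposed pairs that belong to $H$ is therefore a sum of independent indicators, with mean at most
$$k^2\cdot p\cdot2Lp\le6\gamma M\le M/120.$$
In addition, $|H\cap Q|$ is binomial with mean between $M/4$ and $M$.

Let $\mathcal G$ be the event that $M/5\le|H\cap Q|\le2M$ and at most $M/60$ pairs of $H$ are exposed. Chernoff's inequalities give
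$$\Pr[\mathcal G\text{ fails}]\le e^{-M/200}+e^{-M/3}+e^{-M/360}\le3e^{-M/360}.$$

*Step 2: A list of candidates.* For $T\subseteq X\times Y$, define
$$
\begin{aligned}
S(T)={}&\bigl\{(i,y)\in[s]\times B:\ (x_i,y)\in T,\text{ or both }(x_i,y)\in H\text{ and }(a_i,y)\in T\bigr\}\\
{}\cup{}&\bigl\{(i,x)\in[s]\times A:\ (x,y_i)\in T,\text{ or both }(x,y_i)\in H\text{ and }(x,b_i)\in T\bigr\}.
\end{aligned}
$$
A *candidate* is a set $W\mathbin\triangle D$ such that, for some $T$ with $|T|\le M/30$, we have $D\subseteq T\cap Q$ and $W\subseteq Q$ is $S(T)$-supported with $|W|\le3M$. The list of candidates depends only on the frame and $H_0$.

We claim that if $\mathcal G$ holds and the frame fits an accurate $\phi$, then $H\cap Q$ is a candidate. Take
$$T=(F_\phi\mathbin\triangle H)\cup\{\text{exposed pairs of }H\},\qquad W=F_\phi\cap Q,\qquad D=(F_\phi\mathbin\triangle H)\cap Q.$$
Then $|T|\le M/30$, $|W|\le3M$, $D\subseteq T\cap Q$, and $H\cap Q=W\mathbin\triangle D$. It remains to check the support condition.

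Suppose that $\phi_i$ rejects $(x,y)\in Q$. Since the frame fits $\phi$, both $(x_i,y)$ and $(a_i,y)$ lie in $F_\phi$.

- If $(x_i,y)\notin H$, then this pair is an error and lies in $T$.
- If $(x_i,y)\in H$, then $(a_i,y)$ is exposed. It is either an error or an exposed pair of $H$, so it lies in $T$.

In both cases $(i,y)\in S(T)$. Symmetrically, $(i,x)\in S(T)$. This proves the claim.

*Step 3: The list is short on average.* Fix $T$. The first alternatives in the definition of $S(T)$ contribute at most $|T|$ elements in total, because the $x_i$ are distinct and outside $A$, and the $y_i$ are distinct and outside $B$. The second alternatives offer at most $2L|T|$ possible elements. Each of these occurs with probability $p$, according to its own entry of $H_0$. Hence
$$\mathbb E\,2^{|S(T)|}\le2^{|T|}(1+p)^{2L|T|}\le(2e^{6\gamma})^{|T|}\le4^{|T|}.$$
Since $N^2/M=\gamma^2p^{-3}$, the number of sets $T$ with $|T|\le M/30$ is at most
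$$\bigl(30eN^2/M\bigr)^{M/30}\le p^{-M/10}.$$
Given $T$, there are at most $2^{|T|}$ choices of $D$. By Lemma 7, there are at most $2^{|S(T)|+6M}$ choices of $W$. The expected number of candidates is thus at most
$$p^{-M/10}\,8^{M/30}\,2^{6M}\le p^{-M/10}\,2^{7M}.$$

*Step 4: The random block avoids the list.* Conditional on $H_0$, the set $H\cap Q$ equals a given candidate of size at least $M/5$ with probability at most $p^{M/5}$. Averaging over $H_0$ and using $p\le2^{-80}$, we obtain
$$\Pr[\mathcal G\text{ holds and }H\cap Q\text{ is a candidate}]\le p^{M/10}\,2^{7M}\le2^{-M}.$$
Together with Steps 1 and 2, this proves (2). ∎

## 6 Approximate Representation Limits

**Corollary 10 (Cube-root law).** *There are absolute constants $c,C,\varepsilon_0>0$ with the following properties.*

1. *If $Cn^{2/3}(\log n)^{1/3}\le k<\lfloor n/2\rfloor$, then*
$$c\,\frac{k^3}{n}\le E\bigl(n,\lfloor n/2\rfloor-k\bigr)\le C\,\frac{k^3}{n}.$$
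2. *If $(\log n)/n\le\varepsilon\le\varepsilon_0$, then the least $s$ with $E(n,s)\le\varepsilon n^2$ is*
$$\lfloor n/2\rfloor-\Theta(\varepsilon^{1/3}n).$$

*Proof.* In item 1 we have $k^{3/2}\le k^3/n$, so Theorem 6 gives the upper bound. For large $C$, Theorem 9 applies with $N=\lfloor n/2\rfloor$ and gives the lower bound. When $n$ is odd, add an isolated element to $P_H$.

For item 2, take $k=\lfloor c_1\varepsilon^{1/3}n\rfloor$ with $c_1$ a small constant. Since $\varepsilon n\ge1$, Theorem 6 gives at most $\varepsilon n^2$ errors. Conversely, take $k=\lceil C_1\varepsilon^{1/3}n\rceil$ with $C_1\ge C$ and $cC_1^3>1$. Item 1 then gives more than $\varepsilon n^2$ errors. Both values satisfy $1\le k<\lfloor n/2\rfloor$ when $\varepsilon_0$ is small. Monotonicity in $s$ finishes the proof. ∎

The lower bound also limits the width condition, even when the universe is much larger than the width.

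**Corollary 11 (Robustness of the width condition).** *There is an absolute constant $c'>0$ with the following property. For every $\delta\in(0,1)$, every sufficiently large $w$, and every $n\ge2w$, some $n$-element poset $P$ of width $w$ satisfies*
$$\operatorname{err}(P,s)\ge c'\delta^3n^2\qquad\text{for all }s\le(1-\delta)w.$$

*Proof.* Take $H$ from Theorem 9 with $N=w$ and $k=\lceil\delta w\rceil$. Fix a perfect matching in $X\times Y$ and remove its pairs from $H$. The resulting poset is a union of $w$ two-element chains and has width $w$. At most $w$ labels have changed. For large $w$, every $s$-tuple therefore still makes at least $\gamma\delta^3w^2/120$ errors in $X\times Y$.

Replace each element by a chain of at least $h=\lfloor n/(2w)\rfloor\ge n/(4w)$ elements, obtaining an $n$-element poset $P$ of width $w$. Fix an $s$-tuple on $P$, and independently choose one uniform representative from each chain. The representatives always induce the original poset. An error between two different chains is retained with probability at most $h^{-2}$. Taking expectations, the tuple makes at least $h^2\gamma\delta^3w^2/120\ge\gamma\delta^3n^2/1920$ errors on $P$. ∎

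When $s$ is sublinear, standard tools also give the leading constant. We use Szemerédi's (1978) regularity lemma in the following form. For all $\theta>0$ and $m$, there is a $K_0$ such that every sufficiently large $n$-vertex graph with a prescribed partition into $m$ parts has $K\le K_0$ disjoint clusters of equal size, each inside one part, that cover all but $\theta n$ vertices and form at most $\theta K^2$ pairs that are not $\theta$-regular. A pair is *$\theta$-regular* if passing to subsets of relative size at least $\theta$ changes its density by at most $\theta$. Order-compatible regular partitions of posets appear in Hladký et al. (2015).

**Proposition 12 (Sublinear plateau).** *If $s\to\infty$ and $s=o(n)$, then $E(n,s)=(1/8+o(1))n^2$.*

*Proof.* For the lower bound, put $N=\lfloor n/2\rfloor$. Apply Lemma 7 with $Q=X\times Y$, $S=[s]\times(X\cup Y)$, and $m=N^2$. The number of possible rejected sets is at most $(e(1+N/s))^{2Ns}=e^{o(N^2)}$. By Hoeffding's inequality and a union bound, a uniformly random $H$ differs from all of them in at least $(1/2-o(1))N^2$ pairs with high probability.

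For the upper bound, fix a small $\theta>0$. Cut a linear extension of $P$ into $\lceil1/\theta\rceil$ nearly equal intervals, and apply the regularity lemma to the comparability graph with this partition. Write $i\to j$ if cluster $V_i$ lies in an earlier interval than $V_j$ and the pair is $\theta$-regular with density at least $2\theta$. Let $\lhd$ be the transitive closure of $\to$.

If $i\to j$, regularity has two consequences. All but a $\theta$-fraction of the elements of $V_i$ lie below at least a $\theta$-fraction of $V_j$. Also, for any subset of $V_i$ of relative size at least $\theta$, all but a $\theta$-fraction of $V_j$ lies above some element of that subset. Following a path of length at least two, we see that every non-cover pair of $\lhd$ has density at least $1-2\theta$.

Delete from $\lhd$ all cover pairs of density below $1/2$. What remains is still a strict partial order. Represent it with at most $K_0$ coordinates, and give every element the coordinates of its cluster. Elements outside the clusters receive arbitrary values.

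The cover graph of $\lhd$ is triangle-free, so it has at most $K^2/4$ edges by Mantel's theorem. Each contributes at most $\frac12(n/K)^2$ errors. Non-cover pairs of $\lhd$, irregular pairs, pairs of density below $2\theta$, pairs within one interval, and elements outside the clusters contribute $O(\theta n^2)$ further errors. Eventually $s\ge K_0$, and $\theta$ was arbitrary. ∎

## 7 Implications, Scope, and Limitations

**Consequences for coordinate decoders.** By Observation 2, the lower bounds hold even when the prompt identifies its target completely, so more demonstrations cannot remove these errors. A decoder with vanishing worst-case error rate needs $(1/2-o(1))n$ coordinates, which is asymptotically as many as an exact decoder. In the range of Corollary 10, permission to reject true comparisons improves the worst-case error by at most a constant factor.

**An order-theoretic reading.** Breaking ties by a fixed linear extension turns the coordinates of Theorem 6 into linear extensions without creating errors. In the range of Corollary 10, every $n$-element poset can therefore be brought to dimension at most $\lfloor n/2\rfloor-k$ by adding $O(k^3/n)$ comparisons. Some posets require $\Omega(k^3/n)$ changes even if deletions are also allowed.

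**Scope of the conclusions.** The constants are not optimized, and Theorem 9 is an asymptotic statement. For $k$ below order $n^{2/3}(\log n)^{1/3}$, we prove only the upper bound. We do not claim that the exponent of $\delta$ in Corollary 11 is optimal when $n$ is much larger than $w$. All results concern the conjunctive coordinate rule and give no limitation on unrestricted transformers.

## 8 Conclusion

Allowing errors moves the worst-case dimension boundary only slightly. Removing $k$ coordinates from Hiraguchi's bound costs $\Theta(k^3/n)$ wrong answers once that quantity is at least of order $n\log n$. Equivalently, error rate $\varepsilon$ saves a $\Theta(\varepsilon^{1/3})$ fraction of the coordinates. The spider construction achieves this saving on every poset, and a random poset of height two shows that no coordinate decoder can improve its order.
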